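\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Sys}{\mathfrak{S}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gg}{\mathfrak{G}}
\newcommand{\Ranexp}{\R_{\mathrm{an},\exp}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\dn}{\mathsf{down}}

\begin{document}

\title{Counter Certificates and the Worst-Case Memory of Certified Semialgebraic Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counter Certificates and the Memory of Certified Controllers}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much memory a controller needs when its existence is proved by a closure certificate.
Parity games are positionally determined, which suggests that finite memory is enough for every $\omega$-regular specification.
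We show that this fails when controllers must be semialgebraic, or definable in an o-minimal expansion of the real field, and we find the exact replacement.
Let a nonempty specification be given by a deterministic parity automaton whose live states have priorities in $\{0,\ldots,\ell\}$, with $\ell$ as small as possible.
Suppose that a definable system has a definable controller, with memory of any dimension, that is certified by definable transition invariants and $p$ lexicographically ordered definable ranking functions per odd priority.
Then finite memory and
\[
p\lceil \ell/2\rceil-(\ell \bmod 2)
\]
real counters suffice.
For semialgebraic data the same number suffices for an arbitrary disjunction of $p$ ranking functions, if the new controller may be definable in $\Ranexp$.
The number is optimal for every such specification and every $p$: on some semialgebraic system with such a certificate, every o-minimal controller with memory of smaller dimension violates the specification.
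When $p=1$ or $\ell$ is even, that system needs no disturbance.
In particular, for $p=1$, finite memory serves all certified systems exactly when a deterministic B\"uchi automaton recognizes the specification.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We determine the worst-case number of real variables that a certified semialgebraic controller must store to enforce an $\omega$-regular specification.
Certificate-based synthesis fixes a template for a controller and for a proof of its correctness, and then solves for both.
Murali, Oumer, and Zamani~\cite{ccc} take the proof to be a transition invariant with several ranking functions, which they call a control closure certificate.
They ask what disjunctive well-foundedness contributes to the design of controllers.
Their controllers have finite memory.
One of their certificates counts the visits to a set, and they note that an input depending on this counter would call for infinite memory.
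This raises a question that precedes any choice of degree or solver: does a correct controller of the assumed form exist at all?

\noindent\textbf{Memory and templates.}
If arbitrary functions are allowed, then the state of a parity automaton is all the memory a controller needs~\cite{ej,zielonka}.
Templates do not produce arbitrary functions.
Piecewise polynomial feedback laws are semialgebraic.
So are predictive controllers with a fixed horizon and with semialgebraic data and tie-breaking.
Neural networks with ReLU, sigmoid, or $\tanh$ activations are definable in the o-minimal structure $\Ranexp$~\cite{vddm}.
None of these can compute the integer part of an unbounded quantity, and we show that they may have to make up for this with real-valued memory.
As in control theory, we call the dimension of the memory the \emph{order} of the controller, so that finite memory has order zero.

\noindent\textbf{The exact order.}
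Two numbers govern the answer.
The \emph{index} $\ell$ of a specification is the largest priority that a parity automaton for it has to use on live states.
The \emph{width} $p$ of a certificate is the number of ranking functions that it compares for each odd priority.
The worst-case order is
\begin{equation}
\label{eq:d}
d(\ell,p)=p\lceil \ell/2\rceil-(\ell\bmod 2).
\end{equation}
It does not depend on the dimension of the system, on the size of the automaton, or on the degrees that occur in the certificate.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|c|}
\hline
Specification & $\ell$ & $d(\ell,1)$ & $d(\ell,p)$\\
\hline
Safety, $\mathsf{G}a$ & $0$ & $0$ & $0$\\
Reachability and recurrence, $\mathsf{F}a$ and $\mathsf{GF}a$ & $1$ & $0$ & $p-1$\\
Persistence, $\mathsf{FG}a$ & $2$ & $1$ & $p$\\
Parity with priorities $1,\ldots,2k$ & $2k$ & $k$ & $kp$\\
\hline
\end{tabular}
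\end{center}
The certificates of~\cite{ccc} compare one ranking function at a time.
At that width, an unbounded counter used for infinite visits can always be traded for finite memory.
For finite visits, where~\cite{ccc} uses state feedback, a real counter can be unavoidable.

\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We introduce counter certificates. One exists exactly when some definable controller, of any order, has a definable closure certificate with lexicographic ranking functions. It yields a controller with finite memory and $d(\ell,p)$ real counters (Theorem~\ref{thm:upper}).
\item We extend the bound to semialgebraic certificates with the general disjunctive condition of Podelski and Rybalchenko. The counters then bound volumes, and the controller is definable in $\Ranexp$ (Theorem~\ref{thm:ramsey}).
\item We prove a matching lower bound for every nonempty specification and every width (Theorem~\ref{thm:lower}). It holds against all o-minimal controllers, whether or not they have a certificate. Consequently, outside safety, every additional ranking function lets one certify more systems (Corollary~\ref{cor:hierarchy}).
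\item We show that the required order is unbounded even for linear systems on a cube, without disturbance and with semialgebraic labels (Corollary~\ref{cor:linear}).
\end{itemize}
The upper bounds assume that a certificate exists.
The lower bounds concern exact real arithmetic, and we make no claim that the examples tolerate additive noise.

\noindent\textbf{Related works.}
Transition invariants are due to Podelski and Rybalchenko~\cite{pr}.
Closure certificates~\cite{cc} are their functional form, extended to control in~\cite{ccc} and to vector-valued functions in~\cite{vector}.
Other proof rules for synthesis combine state invariants with ranking functions~\cite{dm,agr,reachgames}.
Completeness results for such rules, as in~\cite{reachgames}, allow arbitrary functions and so do not bound the memory of a semialgebraic controller.
The closest result on definable strategies that we know is by Bouyer, Brihaye, and Chevalier~\cite{bbc}.
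They obtain definable memoryless strategies for reachability in o-minimal hybrid games, where every discrete step resets all variables.
Infinite memory that produces ever smaller quantities is familiar from concurrent games~\cite{dah}, and step counters have been studied for quantitative objectives~\cite{bose}.
In those settings memoryless strategies fail outright.
In ours they exist, and the obstacle is definability.

Our upper bound adapts progress measures~\cite{klarlund,jurdzinski}.
The classical argument removes memory by choosing a memory state of least measure, which need not exist for real-valued measures.
Disjunctive and lexicographic termination arguments are compared in~\cite{bg,csz}, and the thresholds in our volume argument are in the spirit of~\cite{rackoff,ffss}.
The index of a specification comes from~\cite{wagner,nw,cm}.
Our lower bound uses the definability of types over the reals~\cite{ms}.

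\section{Preliminaries}
\label{sec:prelims}

Inequalities between vectors are read componentwise.
For $a,a'\in\R_{\ge0}^n$ we write $a'\prec a$ if there is an index $i$ with $a'_i\le a_i-1$ and $a'_j\le a_j$ for all $j<i$.
We write $a'\preceq a$ if $a'\prec a$ or $a'\le a$.
The relation $\preceq$ is transitive, and a $\preceq$-chain with at least one $\prec$-step has its ends related by $\prec$.

\subsection{Definable Sets}
We fix an o-minimal expansion of the real field, that is, one in which every definable subset of $\R$ is a finite union of points and intervals.
\emph{Definable} means first-order definable in it with real parameters.
The reader may take it to mean semialgebraic.
We use the following facts; the first three are in~\cite{vdd}.
\begin{itemize}
\item[(O1)] Definable sets have cell decompositions. In particular, two definable functions of $t$ are continuous, and comparable, for all large $t$.
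\item[(O2)] A definable family of nonempty sets has a definable choice function.
\item[(O3)] A definable $S\subseteq\R^n$ has empty interior if and only if $\dim S<n$. Definable maps do not raise dimension. If all fibers of a definable surjection $S\to S'$ have dimension $r$, then $\dim S=\dim S'+r$. If $S\ne\emptyset$, then $\dim(\overline S\setminus S)<\dim S$.
\item[(O4)] (Marker and Steinhorn~\cite{ms}.) Let $\mathfrak u$ be an ultrafilter of the Boolean algebra of definable subsets of $\R^r$, and let $(S_a)_{a\in\R^n}$ be a definable family of such subsets. Then $\{a\mid S_a\in\mathfrak u\}$ is definable.
\end{itemize}

\subsection{Discrete-time Control Systems}
A \emph{system} $\Sys=(\Xx,\Xx_0,U,W,f)$ consists of nonempty sets of states, initial states, inputs, and disturbances, and a map $f:\Xx\times U\times W\to\Xx$.
It is \emph{disturbance-free} if $W$ is a singleton.
A labeling $\Ll:\Xx\to\Sigma$ into a finite alphabet turns state sequences into traces.

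\begin{definition}
A \emph{controller} consists of a memory set $M$ and maps $\iota:\Xx_0\to M$, $\kappa:\Xx\times M\to U$, and $\eta:\Xx\times M\times W\to M$.
The closed loop starts in the states $(x_0,\iota(x_0))$ with $x_0\in\Xx_0$ and has the transitions
\[
(x,m)\to\big(f(x,\kappa(x,m),w),\ \eta(x,m,w)\big),\qquad w\in W.
\]
The controller \emph{enforces} $\Omega\subseteq\Sigma^\omega$ if all closed-loop traces lie in $\Omega$.
Its \emph{order} is $\dim M$.
\end{definition}
Unless we say otherwise, all sets and maps in systems, labelings, controllers, and certificates are definable.

\subsection{Parity Automata}
We use complete deterministic parity automata (DPAs) $\Aa=(\Sigma,Q,q_0,\delta,Acc)$ with priorities $Acc:Q\to\N$.
A run accepts if the least priority that it sees infinitely often is even.
A state is \emph{live} if it is reachable and some word is accepted from it.
The \emph{index} of a nonempty $\omega$-regular set $\Omega$ is the least $\ell$ such that some DPA for $\Omega$ has priorities in $\{0,\ldots,\ell\}$ on its live states.
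Thus $\ell=0$ for safety properties, and $\ell\le1$ exactly for the languages of deterministic B\"uchi automata.
From now on we fix a nonempty $\omega$-regular $\Omega$, its index $\ell$, and a DPA $\Aa$ that attains it.

\begin{lemma}[\cite{wagner,nw,cm}]
\label{lem:flower}
If $\ell\ge1$, there are a live state $q$ and nonempty words $\alpha_1,\ldots,\alpha_\ell$ such that $\alpha_j$ leads from $q$ to $q$ through states of least priority $j$.
\end{lemma}
Appendix~\ref{ap:flower} recalls the proof.

The product $\Sys\otimes\Aa$ has states $s=(x,q)$, initial states $\Xx_0\times\{q_0\}$, and transition map $f'(s,u,w)=(f(x,u,w),\delta(q,\Ll(x)))$.
We put $\pi(s)=Acc(q)$, call $s$ live if $q$ is live, and use the same terms for closed-loop states $z=(s,m)$.
Since $Q$ is finite, a controller for the product is a controller for $\Sys$ of the same order.

\subsection{Closure Certificates}
We state certificates for the closed loop of the product, so that they may use all the memory of the controller.
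An \emph{invariant} is a set $I$ of live closed-loop states that contains the initial ones and is closed under $\to$.

\begin{definition}
\label{def:cert}
A \emph{closure certificate of width $p\ge1$} consists of an invariant $I$, a partition of $I$ into finitely many \emph{pieces}, and, for each odd $e\le\ell$, a relation $\Tt_e\subseteq I\times I$ and a map $\Vv_e:I\to\R_{\ge0}^p$.
For all $z,y\in I$ and $z\to z'$ with $\pi(z),\pi(z')\ge e$, we require
\begin{equation}
\label{eq:closure}
\Tt_e(z,z')\qquad\text{and}\qquad \Tt_e(z',y)\implies\Tt_e(z,y).
\end{equation}
For all $z,y$ in the same piece with $\pi(z)=\pi(y)=e$, we require
\begin{equation}
\label{eq:lex}
\Tt_e(z,y)\implies\Vv_e(y)\prec\Vv_e(z).
\end{equation}
A \emph{Ramsey certificate of width $p$} is defined in the same way, with \eqref{eq:lex} weakened to
\begin{equation}
\label{eq:disj}
\Tt_e(z,y)\implies\textstyle\bigvee_{j=1}^{p}\big(\Vv_{e,j}(y)\le\Vv_{e,j}(z)-1\big).
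\end{equation}
\end{definition}
Both kinds imply that the controller enforces $\Omega$, by the argument of~\cite{pr}.
If the least recurring priority $e$ of a run were odd, the run would contain infinitely many states of priority $e$ in one piece, each related by $\Tt_e$ to the later ones.
Ramsey's theorem would then make some $\Vv_{e,j}$ negative.

\begin{remark}
The ranking functions of~\cite{ccc} may depend on the initial state and on a visit counter.
Here such data are kept in the memory, whose dimension is unrestricted.
For example, take a definable certificate $(\Tt,\Vv_i)$ for finite visits~\cite[Definition~4]{ccc}, with decrements $\xi_i$ that do not depend on the two states compared.
Choose the input by (O2), and store $x_0$ and the predecessor $x$ of the current state.
The condition
$\Tt(x_0,x)\ge0\wedge\forall y\,(\Tt(x,y)\ge0\Rightarrow\Tt(x_0,y)\ge0)$
holds for $x=x_1$ and is inductive, so it supplies the invariant.
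The given partition supplies the pieces, with separate pieces for the first two steps.
With the functions $\Vv_i/\xi_i$, this is a certificate of width one.
\end{remark}

\subsection{Problem Statement}
Given $\Omega$ and $p$, we seek the least $d$ with the following property: whenever some controller for a system has a closure certificate of width $p$, some controller of order at most $d$ enforces $\Omega$ on that system.
Sections~\ref{sec:upper} and~\ref{sec:lower} show that this number is $d(\ell,p)$, as defined in~\eqref{eq:d}.

\section{Counter Certificates}
\label{sec:upper}

We first describe a certificate that mentions only the current state and a fixed list of counters.
We then show that every certified controller gives rise to one.

\subsection{Controllers from Counter Certificates}
A \emph{counter vector} $b$ consists of consecutive blocks, one for each odd $e\le\ell$ in increasing order.
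Each block has one \emph{bounded} counter with values in $\{0,\ldots,N\}$, for a fixed $N\in\N$, followed by $p$ \emph{real} counters with values in $\R_{\ge0}$.
For counter vectors $b,b'$ we define $b\rhd_e b'$ as follows.
\begin{itemize}
\item For even $e$, the vectors agree on all blocks below $e$.
\item For odd $e$, some counter $i$ of block $e$ is \emph{decremented}: $b'_i=b_i-1$, and $b'_j=b_j$ for all counters $j$ before $i$, including those of earlier blocks.
\end{itemize}
The remaining counters may be reloaded with any values.

\begin{definition}
\label{def:counter}
A \emph{counter certificate of width $p$} is a set $\Cc$ of pairs $(s,b)$, with $s$ a live product state and $b$ a counter vector, such that every initial state occurs in some pair and
\begin{equation}
\label{eq:counter}
\forall (s,b)\in\Cc\ \ \exists u\in U\ \ \forall w\in W\ \ \exists b':\quad b\rhd_{\pi(s)}b'\ \wedge\ (f'(s,u,w),b')\in\Cc.
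\end{equation}
\end{definition}
For a disturbance-free system, condition~\eqref{eq:counter} has a single quantifier alternation.

\begin{lemma}
\label{lem:sound}
If there is a counter certificate of width $p$, then $\Omega$ is enforced by a controller whose memory consists of finitely many modes and $d(\ell,p)$ real counters.
\end{lemma}
\begin{proof}
By (O2), we choose the initial counters and the witnesses $u$ and $b'$ in~\eqref{eq:counter} definably.
This gives a controller that stores $b$ and visits only live states.
Suppose that the least recurring priority $e$ of a run is odd.
Eventually block $e$ changes only at steps of priority $e$.
Let $i$ be its first counter that is decremented infinitely often.
Eventually this counter is never reloaded, so it becomes negative, which is a contradiction.
There are $p\lceil\ell/2\rceil$ real counters, which proves the lemma for even $\ell$.

For odd $\ell$ we do not store the last counter.
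Write $b=(b^-,r)$ and let $\mu(s,b^-)=\inf\{r\mid(s,b^-,r)\in\Cc\}$.
At each step the controller definably picks $r<\mu(s,b^-)+\frac12$ with $(s,b^-,r)\in\Cc$, proceeds as before, and discards the last entry of $b'$.
The argument above applies unless $i$ is the last counter.
In that case $e=\ell$, so eventually every step has priority $\ell$ and decrements the last counter.
Then $b^-$ is constant and $\mu$ falls by at least $\frac12$ at every step, although $\mu\ge0$.
\qed
\end{proof}

\subsection{Counter Certificates from Closure Certificates}
We pass through a one-step condition.
A \emph{measure} for a controller consists of an invariant $I$ and maps $\rho_e:I\to\{0,\ldots,N\}\times\R_{\ge0}^p$, for odd $e\le\ell$, such that every transition $z\to z'$ in $I$ satisfies
\begin{equation}
\label{eq:measure}
\rho_e(z')\le\rho_e(z)\ \text{ if } e<\pi(z),\qquad \rho_e(z')\prec\rho_e(z)\ \text{ if } e=\pi(z).
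\end{equation}
A controller with a measure may forget its memory, provided that it keeps a bound on the measure.
At each step it can resume from any memory state that respects the bound.

\begin{lemma}
\label{lem:project}
If some controller has a measure, there is a counter certificate of width $p$.
\end{lemma}
\begin{proof}
Let $\rho$ be the concatenation of the maps $\rho_e$, and put
\[
\Cc=\{(s,b)\mid \exists m:\ (s,m)\in I\wedge\rho(s,m)\le b\}.
\]
Every initial state occurs in $\Cc$.
Given $(s,b)\in\Cc$ with witness $z=(s,m)$, take $u=\kappa(s,m)$, and let $z'$ be the successor of $z$ under $w$.
If $e=\pi(s)$ is even, keep the blocks of $b$ below $e$.
If $e$ is odd, decrement a counter that witnesses $\rho_e(z')\prec\rho_e(z)$ and keep those before it.
In both cases, load the remaining counters from $\rho(z')$.
By~\eqref{eq:measure} the result satisfies $b'\ge\rho(z')\ge0$, and $b\rhd_e b'$ holds by construction.
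\qed
\end{proof}

\begin{theorem}
\label{thm:upper}
For a definable system and $p\ge1$, the following are equivalent.
\begin{enumerate}
\item Some definable controller has a definable closure certificate of width $p$.
\item There is a definable counter certificate of width $p$.
\end{enumerate}
When they hold, $\Omega$ is enforced by a definable controller with finitely many modes and $d(\ell,p)$ real counters.
\end{theorem}
\begin{proof}
Assume the first statement.
We enlarge the memory without changing the inputs, and construct a measure.
Fix an odd $e\le\ell$ and a piece $P$.
For $z\in I$ with $\pi(z)\ge e$, let
\[
F(z)=\{y\in P\mid \pi(y)=e,\ \text{and } y=z\text{ or }\Tt_e(z,y)\},
\]
and let $F(z)=\emptyset$ if $\pi(z)<e$.
By~\eqref{eq:closure},
\begin{equation}
\label{eq:future}
z\to z'\ \wedge\ \pi(z)\ge e\ \wedge\ y\in F(z')\quad\implies\quad\Tt_e(z,y)\ \wedge\ y\in F(z).
\end{equation}
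Call a step from $z$ a \emph{visit} if $z\in P$ and $\pi(z)=e$.
We add a \emph{slot} for $(e,P)$ to the memory, initially empty.
A step from $z$ empties the slot if $\pi(z)<e$, writes $\Vv_e(z)$ into it if the step is a visit, and otherwise leaves it alone.

We strengthen the invariant by requiring that, if the slot holds $a$, then $\Vv_e(y)\prec a$ for all $y\in F(z)$.
This condition is definable, and it is preserved by~\eqref{eq:future} and~\eqref{eq:lex}.
At a visit we have $z\in F(z)$.
So a visit either fills an empty slot or lowers its content with respect to $\prec$.

Let $\rho_e$ consist of the number of pieces $P$ whose slot $(e,P)$ is empty, followed by the sum of the contents of the other slots $(e,P)$.
A step of priority above $e$ changes none of these slots, and a step of priority $e$ is a visit for exactly one of them.
Hence~\eqref{eq:measure} holds, and Lemma~\ref{lem:project} gives the second statement.

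Conversely, given $\Cc$, take the controller that stores all counters, and let $I=\Cc$.
Form the pieces according to the values of the bounded counters, and let $\Vv_e$ list the real counters of block $e$.
Let $\Tt_e(z,y)$ state that block $e$ at $y$ is $\preceq$ block $e$ at $z$, with $\prec$ when $\pi(z)=e$.
These data satisfy~\eqref{eq:closure} and~\eqref{eq:lex}.
The last claim is Lemma~\ref{lem:sound}.
\qed
\end{proof}

The number of pieces enters only through $N$.
A disjunction over the pieces of a partition therefore costs only finite memory.

\subsection{Counter Certificates from Ramsey Certificates}
Under condition~\eqref{eq:disj}, any one ranking function may increase, so the last value of $\Vv_e$ no longer records progress.
However, each visit rules out a unit cube of future values.
We can thus measure progress by volumes.

\begin{theorem}
\label{thm:ramsey}
Suppose that a semialgebraic system has a semialgebraic controller with a semialgebraic Ramsey certificate of width $p$.
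Then $\Omega$ is enforced by a controller definable in $\Ranexp$ with finitely many modes and $d(\ell,p)$ real counters.
\end{theorem}
We prove Theorem~\ref{thm:ramsey} in Appendix~\ref{ap:ramsey}.

\section{Lower Bounds on the Order}
\label{sec:lower}

In this section we show that no counter can be saved.
We put $k=d(\ell,p)$ and assume $k\ge1$.
The argument has four steps.
\begin{enumerate}
\item We build a game that a controller of order $k$ wins.
\item We show that the disturbance wins whenever the state-input pairs stay in a definable set with empty interior.
\item For even $\ell$, we replace the disturbance by a deterministic coordinate.
\item We translate the game into a system for $\Omega$.
\end{enumerate}

\subsection{A Game with $k$ Inputs}
A \emph{game} is a semialgebraic system with an absorbing, non-initial goal state, in which every transition that does not end in the goal is assigned, semialgebraically, a priority in $\{1,\ldots,\ell\}$.
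A run is \emph{winning} if it reaches the goal or its least recurring priority is even.
A controller wins if all its runs are winning.
A semialgebraic controller is \emph{ranked} if, on a semialgebraic set of closed-loop states that contains the initial ones and is closed under $\to$, there are semialgebraic maps $\Vv_e$ into $\R^p_{\ge0}$, for odd $e\le\ell$, such that every transition $z\to z'$ of priority $e'$ satisfies
\begin{equation}
\label{eq:ranked}
\Vv_e(z')\le\Vv_e(z)\ \text{ if } e<e',\qquad \Vv_e(z')\prec\Vv_e(z)\ \text{ if } e=e'.
\end{equation}

Let $D=p\lceil\ell/2\rceil$, so that $k=D$ for even $\ell$ and $k=D-1$ for odd $\ell$.
The game $\Gg$ has \emph{levels} $0,\ldots,k$, and we put $e(i)=2\lfloor i/p\rfloor+1$.
A level $i\ge1$ is \emph{free} if $p$ divides $i$, and \emph{timed} otherwise.
A state other than the goal consists of a number $v\ge0$ and a timer $t_i\ge0$ for each timed level.
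All these states are initial.
The input is $(u_1,\ldots,u_k)\in(0,1]^k$, and we set $u_0=1$.
The disturbance picks one of the following moves.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|l|c|}
\hline
Move & Level $i$ & Effect & Priority\\
\hline
$\dn_i$ & $0$, or free and below $D$ & $v:=v-u_i$ & $e(i)$\\
$\up_i$ & free & $v:=v+u_i$ & $e(i)-1$\\
$\dn_i$ & timed & $v:=v-u_i$,\quad $t_i:=t_i+1$ & $e(i)$\\
$\up_i$ & timed & $v:=v+u_i$,\quad $t_i:=t_i-2$ & $e(i)$\\
\hline
\end{tabular}
\end{center}
With a move of level $i$, it also loads all timers $t_j$ with $j>i$ with nonnegative values of its choice.
If $v$ or a timer becomes negative, the game goes to the goal.
For $p=1$ there are no timers, and the state is a single number.

\begin{lemma}
\label{lem:win}
The game $\Gg$ has a ranked controller of order $k$.
\end{lemma}
\begin{proof}
The controller stores its input $u$, initially $(1,\ldots,1)$.
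Consider
\[
\Phi=v+\sum_{j\text{ timed}}\tfrac34u_jt_j+\sum_{j\text{ free}}4u_j\ \ge 0 .
\]
After a move of level $i$, the controller keeps $u_1,\ldots,u_i$, except that it halves $u_i$ after $\up_i$ at a free level.
In the four rows of the table, the sum of $v$ and the terms of levels at most $i$ then falls by $u_i$, $u_i$, $u_i/4$, and $u_i/2$, respectively, where $u_i$ is the old value.
The controller sets every $u_j$ with $j>i$ to
$u_i/\big(8\sum_{r>i}(t'_r+4)\big)$,
where $t'_r$ is the new timer value, or $0$ at a free level.
The terms of levels above $i$ then add up to at most $u_i/8$.
Hence $\Phi$ falls by at least $u_i/8$.

For $0\le j<D$ put $R_j=8\Phi/u_j$.
A move of level $i$ does not increase $R_j$ for $j<i$.
If its priority is odd, it keeps $u_i$ and lowers $R_i$ by at least $1$.
So~\eqref{eq:ranked} holds when $\Vv_e$ lists, in order, the $p$ functions $R_j$ with $e(j)=e$.
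\qed
\end{proof}

\subsection{Defeating Controllers of Lower Order}
The disturbance will answer a large $u_i$ with $\up_i$ and a small $u_i$ with $\dn_i$.
It needs the large values to have a divergent sum and the small values to have a convergent sum.
We show that a controller of low order always leaves a gap between the two at some level.

Let $y_i=u_i$ and $Y_i=\R$ at a free level, and let $y_i=(t_i,u_i)$ and $Y_i=\R^2$ at a timed level.
Call a positive function on a half-line \emph{summable} if its values at the integers have a finite sum.

\begin{definition}
A \emph{gap} at a free level is an interval $(0,\lambda]$ with $0<\lambda\le1$.
A gap at a timed level is a set $\{(t,u)\mid t\ge\tau,\ g(t)\le u\le h(t)\}$, where $\tau\in\N$, the functions $g<h$ from $[\tau,\infty)$ to $(0,1]$ are definable and continuous, $g$ is summable, and $h$ is not.
\end{definition}

\begin{lemma}
\label{lem:gap}
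Let $\Gamma\subseteq\R^n\times Y_i$ be definable with empty interior.
There is a definable $\Gamma'\subseteq\R^n$ with empty interior such that, for every compact $J\subseteq\R^n\setminus\Gamma'$, some gap $G$ at level $i$ satisfies $(J\times G)\cap\Gamma=\emptyset$.
\end{lemma}
The proof of Lemma~\ref{lem:gap} is in Appendix~\ref{ap:gap}.
The next lemma is the core of the lower bound.
Its parameter $\theta$ is needed only in Section~\ref{sec:det}.

\begin{lemma}
\label{lem:adversary}
Let $\Gamma$ be a definable set of triples $(\theta,x,u)$ with empty interior, where $\theta\in[0,1]$, $x$ is a non-goal state of $\Gg$, and $u$ is an input.
There is a finite set $E$ such that, for each compact $\Theta\subseteq[0,1]\setminus E$, there are an initial state and a strategy of the disturbance with the following properties.
\begin{enumerate}
\item Consider a run that follows the strategy. If its state and input satisfy $(\theta,x,u)\in\Gamma$ at each step, for some $\theta\in\Theta$ that may vary with the step, then the run is not winning.
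\item Timers are loaded with natural numbers. Once the earlier disturbances are fixed, the next one is a semialgebraic function of $(v,u)$ with finitely many values.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the coordinates as $((\theta,v),y_1,\ldots,y_k)$.
Put $\Gamma_k=\Gamma$, and obtain $\Gamma_{i-1}$ from $\Gamma_i$ by Lemma~\ref{lem:gap}.
Then $\Gamma_0\subseteq\R^2$ has dimension at most one.
Let $E$ be the set of $\theta$ such that $(\theta,0)$ lies in the closure of $\{(\theta',1/v)\mid(\theta',v)\in\Gamma_0,\ v>0\}$.
It is finite by (O3).
By compactness of $\Theta$, there is $c\ge0$ such that $J_0=\Theta\times[c,c+5]$ misses $\Gamma_0$.

\smallskip\noindent\emph{The data of the strategy.}
For each level $i\ge1$, the strategy maintains a gap $G_i$, a \emph{window} $J_i\subseteq G_i$, and a \emph{reserve} $\psi_i\ge0$, such that
\begin{equation}
\label{eq:avoid}
(J_0\times\cdots\times J_{i-1}\times G_i)\cap\Gamma_i=\emptyset .
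\end{equation}
Denote the parameters of $G_i$ by $\lambda_i$, or by $\tau_i,g_i,h_i$.
The windows and reserves are as follows:
\begin{align*}
&J_i=[\psi_i,\lambda_i],\quad 0<\psi_i\le\lambda_i, &&\text{if $i<D$ is free},\\
&J_i=G_i,\quad \psi_i=0, &&\text{if $i=D$},\\
&J_i=\{t_i\}\times[g_i(t_i),h_i(t_i)],\quad \psi_i=\textstyle\sum_{r\ge t_i}g_i(r), &&\text{if $i$ is timed}.
\end{align*}
All windows except possibly the last are compact.
So $J_0\times\cdots\times J_{i-1}$ is compact and misses $\Gamma_{i-1}$, and Lemma~\ref{lem:gap} provides a gap satisfying~\eqref{eq:avoid}.

To \emph{reset level $i$ with allowance $\varepsilon$}, choose such a gap.
At a free level $i<D$, put $\psi_i=\min(\lambda_i,\varepsilon)$.
At a timed level, first raise $\tau_i$ until
\begin{equation}
\label{eq:dominate}
g_i(t-1)+g_i(t-2)\le h_i(t)/2\qquad\text{for all } t\ge\tau_i+2.
\end{equation}
This is possible by (O1), since the left side is summable and the right side is not.
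Then load $t_i$ with an integer $H_i$ so large that
\begin{equation}
\label{eq:load}
\sum_{r\ge H_i}g_i(r)\le\varepsilon\qquad\text{and}\qquad\sum_{r=\tau_i+2}^{H_i}\min\big(h_i(r),h_i(r+1)\big)\ge16 .
\end{equation}
The second sum is unbounded in $H_i$, because by (O1) the minimum is eventually always attained by the same argument.
In every case $\psi_i\le\varepsilon$ after the reset.

\smallskip\noindent\emph{The moves.}
Let $\varepsilon_n=2^{-n}/k$.
Start with $v=c+3$ and reset the levels $1,\ldots,k$ in order, with allowance $\varepsilon_0$.
At step $n\ge1$, play $\dn_0$ if $v\ge c+4$.
Otherwise take the least $i\ge1$ with $y_i\notin J_i$.
Play $\up_i$ if $u_i$ is above the window, and $\dn_i$ if it is below; the latter cannot happen for $i=D$.
After a move of level $i$, keep $G_1,\ldots,G_i$.
If $i<D$ is free, put $\psi_i=\min(\lambda_i,\varepsilon_n)$.
If $i$ is timed, its window and reserve follow the new value of $t_i$.
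Then reset the levels $i+1,\ldots,k$ in order, with allowance $\varepsilon_n$.
All these data depend only on the sequence of moves, which gives the second property.

\smallskip\noindent\emph{The goal is never reached.}
We show by induction that $c\le v<c+5$ and $t_i\ge\tau_i+2$ at all times.
These bounds hold initially.
While they hold, $(\theta,v)\in J_0$, so~\eqref{eq:avoid} for $i=k$ shows that some $y_i$ is outside its window.
Thus the next move is defined.
It leaves $t_i\ge\tau_i$, so the new windows are defined too.

Define the \emph{gain} of $\up_i$ as $\lambda_i$ at a free level, and as $h_i(t_i)/2$ at a timed level, with $t_i$ taken before the move.
Other moves have gain $0$.
A move of level $i\ge1$ at step $n$ raises $\Psi=v-\sum_j\psi_j$ by at least its gain minus $k\varepsilon_n$.
Indeed, at most $k$ reserves are chosen afresh, each at most $\varepsilon_n$, and the other changes are as follows.
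\begin{itemize}
\item At a free level, $\dn_i$ lowers $v$ by less than the old reserve $\psi_i$, which is released, and $\up_i$ raises $v$ by more than $\lambda_i$.
\item At a timed level, $\dn_i$ lowers $v$ by less than $g_i(t_i)$ and lowers $\psi_i$ by exactly that amount. The move $\up_i$ raises $v$ by more than $h_i(t_i)$, and raises $\psi_i$ by at most $h_i(t_i)/2$ by~\eqref{eq:dominate}.
\end{itemize}
Split the run into \emph{phases} at the moves $\dn_0$.
Each phase begins with $v\ge c+3$ and a reset of all levels.
As $\sum_{n\ge0}k\varepsilon_n=2$, we obtain
\[
v\ \ge\ \Psi\ \ge\ c+1+(\text{total gain of the current phase}).
\]
Moreover $v<c+5$, since $v$ rises only from below $c+4$ and by at most $1$.
So the bounds on $v$ persist, and the total gain of a phase stays below $4$.

Suppose that a move takes $t_i$ below $\tau_i+2$.
Since the last reset of level $i$, which belongs to the current phase, the timer has come down from $H_i$, and only $\up_i$ lowers it.
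For each integer $r\in[\tau_i+2,H_i]$, some move $\up_i$ was therefore played at $t_i\in\{r,r+1\}$.
Each move serves at most two values of $r$.
By~\eqref{eq:load} their total gain is at least $\frac12\cdot\frac12\cdot16=4$, which is a contradiction.

\smallskip\noindent\emph{The least recurring priority is odd.}
Let $i$ be the least level that is played infinitely often.
Moves of higher levels have priority at least $e(i)$.
Moves of level $i$ have the odd priority $e(i)$, except for $\up_i$ at a free level.
If $i$ is free, then $i\ge1$, so there is a last phase and $\lambda_i$ is eventually constant.
The gain of that phase is bounded, so $\up_i$ is played only finitely often.
Hence the least recurring priority is $e(i)$.
\qed
\end{proof}

\begin{lemma}
\label{lem:lose}
No controller of order below $k$ wins $\Gg$.
\end{lemma}
\begin{proof}
If $\dim M<k$, the set of all triples $(\theta,x,\kappa(x,m))$ has empty interior by (O3).
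Apply Lemma~\ref{lem:adversary} with $\Theta$ a single point outside $E$.
\qed
\end{proof}
This proof uses only the definability of $M$ and $\kappa$.
It remains valid if the memory is initialized and updated by arbitrary functions, so packing several numbers into the digits of one does not help.

\subsection{Removing the Disturbance}
\label{sec:det}
We now read the disturbances from the digits of a state variable $\theta$.
The controller sees $\theta$, and with it the entire future.
We therefore make it commit to an input before a waiting period, whose length we choose after the controller is fixed.

\begin{lemma}
\label{lem:det}
If $\ell$ is even, there is a disturbance-free game that has a ranked controller of order $k$ and is won by no controller of lower order.
\end{lemma}
\begin{proof}
Choose a base $K$ in which the digits $0$, $1$, and $K-1$ are \emph{idle} and the other digits name the moves and the timers of $\Gg$.
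The new game has a goal, \emph{asking} states $(x,\theta)$, and \emph{waiting} states $(x,\theta,u,r)$.
Here $x$ is a non-goal state of $\Gg$, $\theta\in[0,1)$, $u$ is an input, and $r$ has one nonnegative entry per timer.
The asking states are initial.

An asking state stores the input $u$, sets $r=0$, and starts waiting.
A waiting state ignores the input, reads the digit $\lfloor K\theta\rfloor$, and replaces $\theta$ by $K\theta-\lfloor K\theta\rfloor$.
This map is piecewise affine on $[0,1)$.
An idle digit has no other effect, and a timer digit adds $1$ to its entry of $r$.
A move digit executes that move of $\Gg$ with the stored input and with new timer values taken from $r$, and leads to an asking state or the goal.
This transition has the priority of the move, and all others have priority $\ell$.
As $\ell$ is even, the controller of Lemma~\ref{lem:win}, updated only when a move is executed, is still ranked on the set where any stored input equals its memory.

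Now take a controller of order below $k$.
The set $\Gamma$ of all triples $(\theta,x,\kappa((x,\theta),m))$ has empty interior.
Let $E$ be given by Lemma~\ref{lem:adversary}.
For a digit word $\sigma$, let $[\sigma]$ be the half-open interval of numbers whose expansion starts with $\sigma$.
Infinitely many numbers continue $\sigma$ with zeros and ones only.
So for every finite set there is $\sigma'\in\{0,1\}^*$ such that the closure of $[\sigma\sigma']$ misses that set.
In particular, choose $\sigma_*\in\{0,1\}^*$ such that $\Theta=\overline{[\sigma_*]}$ misses $E$.
Take the initial state $x_0$ and the strategy that Lemma~\ref{lem:adversary} gives for $\Theta$.

We build words $\sigma_0,\sigma_1,\ldots$, each extending the previous one, with $\sigma_0$ empty.
For all $\theta\in[\sigma_n]$, the run from $(x_0,\theta)$ will execute the same $n$ disturbances while reading $\sigma_n$, in accordance with the strategy, and will then be in an asking state.
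Given $\sigma_n$, let $\theta$ range over $[\sigma_n\sigma_*]$.
The second coordinate of that asking state then lies in $\Theta$.
The state is reached after a number of steps that does not depend on $\theta$.
Hence its value $v$ and the input chosen there are definable functions of $\theta$.
The response of the strategy is thus a definable function of $\theta$ with finitely many values, and it is locally constant outside a finite set.
Choose $\sigma'\in\{0,1\}^*$ such that it is constant on $[\sigma_n\sigma_*\sigma']$.
Let $\sigma_{n+1}$ be $\sigma_n\sigma_*\sigma'$ followed by the timer digits and the move digit that spell out this response.

The limit word avoids the digit $K-1$, so it is the expansion of a number in all the intervals $[\sigma_n]$.
The run from this number executes a run of $\Gg$ that is not winning.
Its additional transitions have the largest priority, so it is not winning either.
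\qed
\end{proof}

\subsection{Lower Bounds for $\omega$-regular Specifications}

\begin{theorem}
\label{thm:lower}
Let $\Omega$ be a nonempty $\omega$-regular specification of index $\ell$, and let $p\ge1$ satisfy $d(\ell,p)\ge1$.
There is a semialgebraic labeled system with the following properties.
\begin{enumerate}
\item A semialgebraic controller of order $d(\ell,p)$ has a semialgebraic closure certificate of width $p$.
\item No controller of lower order that is definable in an o-minimal expansion of the real field enforces $\Omega$.
\end{enumerate}
If $\ell$ is even or $p=1$, the system can be chosen disturbance-free.
\end{theorem}
\begin{proof}
Start from the game $\Gg$.
For the last claim, start instead from the game of Lemma~\ref{lem:det}.
If $p=1$ and $\ell$ is odd, use that game for $\ell-1$, with $\Vv_\ell=0$, noting that $d(\ell-1,1)=d(\ell,1)$.
None of these games depends on the o-minimal structure.

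Take $q$ and $\alpha_1,\ldots,\alpha_\ell$ from Lemma~\ref{lem:flower}, and a word $\alpha_0$ that leads from $q_0$ to $q$.
By repeating loops, make each $\alpha_j$ at least three letters long.
Since $q$ is live, there are nonempty words $\beta,\gamma$ such that $\beta\gamma^\omega$ is accepted from $q$ and $\gamma$ labels a loop at the state reached by $\beta$.

A \emph{position} is an occurrence of a letter in one of these words.
The system keeps a game state and a position, and its label is the letter at that position.
It starts with an initial game state at the first position of $\alpha_0$.
Within a word, it advances the position and leaves the game state unchanged.
At the last position of any $\alpha_j$, it performs a transition of the game.
It then \emph{enters} $\alpha_e$ if that transition has priority $e$, and enters $\beta$ if it reaches the goal.
After $\beta$ it repeats $\gamma$ forever.
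The position determines a live automaton state, and hence a priority.
A trace lies in $\Omega$ exactly when the underlying run of the game is winning.

Consider a controller that enforces $\Omega$.
Composing its finitely many updates along each word gives a definable winning controller for the game.
Its memory consists of the original memory and a position, so it has the same order.
Lemmas~\ref{lem:lose} and~\ref{lem:det} now give the second property.

For the first property, use the ranked controller of the game, with its maps $\Vv_e$ and its set of closed-loop states.
Combine these states with the positions and their automaton states to form the invariant, with one piece per position.
Consider the finite graph of positions.
Let $\Tt_e(z,y)$ hold if there is a nonempty walk from the position of $z$ to that of $y$, all of whose positions have priority at least $e$, with the following property:
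\begin{quote}
if the walk avoids $\beta$ and $\gamma$ and enters only words $\alpha_j$ with $j\ge e$, then $\Vv_e(y)\preceq\Vv_e(z)$, with $\prec$ if it enters $\alpha_e$.
\end{quote}
For each pair of positions, this condition is false, true, a $\preceq$-comparison, or a $\prec$-comparison.
So $\Tt_e$ is semialgebraic.
Condition~\eqref{eq:closure} follows from~\eqref{eq:ranked} by prefixing an edge to a walk.
For~\eqref{eq:lex}, the walk is closed and its least priority is the odd number $e$.
The least priority on $\gamma$ is even, so the walk runs cyclically through whole words among $\alpha_1,\ldots,\alpha_\ell$.
The least index among these words is $e$, and so $\Vv_e(y)\prec\Vv_e(z)$.
\qed
\end{proof}

The two bounds together separate the widths.

\begin{corollary}
\label{cor:hierarchy}
Let $\ell\ge1$ and $p\ge1$.
There is a semialgebraic system on which a semialgebraic controller has a semialgebraic closure certificate of width $p+1$, while no definable controller has a definable closure certificate of width $p$, and no semialgebraic controller has a semialgebraic Ramsey certificate of width $p$.
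\end{corollary}
\begin{proof}
Take the system of Theorem~\ref{thm:lower} for $p+1$.
By Theorems~\ref{thm:upper} and~\ref{thm:ramsey}, either certificate of width $p$ would give an o-minimal controller of order at most $d(\ell,p)<d(\ell,p+1)$.
\qed
\end{proof}

\section{Case Studies}
\label{sec:cases}

\subsection{A Scalar System}
For $\ell=2$ and $p=1$, the game $\Gg$ has one state variable $v\ge0$ and one input $u\in(0,1]$.
The disturbance either sets $v:=v+u$ and emits $a$, or sets $v:=v-1$ and emits another letter.
Once $v<0$, only $a$ is emitted.
The specification is $\mathsf{FG}a$, as in the automaton case study of~\cite{ccc}.

The feedback law $u=(\lfloor v\rfloor+1-v)/2$ is correct, but it is not definable in any o-minimal structure.
A definable controller with finite memory uses finitely many functions of $v$.
They are all continuous on some interval $[c,c+2]$ with $c\ge0$, and so they have a positive lower bound there.
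Starting at $c$, the disturbance adds $u$ while $v<c+1$ and subtracts $1$ otherwise.
It subtracts infinitely often, so the controller fails.

One counter repairs this.
The controller keeps a number $b>v$, applies $u=\min(1,(b-v)/2)$, and decrements $b$ whenever $v$ is decremented.
The set $\{v<b\}$ plays the role of the counter certificate.
Thus a linear inequality over the state and a counter solves a problem that no finite-memory template solves at any degree.

\subsection{A Linear System on a Cube}
The computations in~\cite{ccc} assume polynomial dynamics on a compact semialgebraic state set, without disturbance.
The required order is unbounded in this class too, because the dynamics of our examples can be moved into the labeling.

\begin{corollary}
\label{cor:linear}
For $k\ge1$, consider the specification over $\{1,\ldots,2k,\bot\}$ that $\bot$ never occurs and the least recurring letter is even.
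For some $n$, the system
\[
x_1'=x_2,\qquad x_2'=u,\qquad x_1,x_2,u\in[-1,1]^n,
\]
has a closed box of initial states and a semialgebraic labeling for which a semialgebraic controller of order $k$ has a semialgebraic closure certificate of width one, while no o-minimal controller of lower order enforces the specification.
\end{corollary}
\begin{proof}
The parity condition over $\{1,\ldots,2k\}$ has index $2k$~\cite{wagner}.
Let $\Sys$ be the disturbance-free system of Theorem~\ref{thm:lower} for it, with $p=1$, and add a rejecting sink for $\bot$ to the automaton.
After a semialgebraic change of coordinates, $\Xx\subseteq(-1,1)^{n-1}\times\{0\}$.
The box $[-\frac12,\frac12]^{n-1}\times\{\frac12\}$ has a semialgebraic surjection onto $\Xx_0$.
Add its points to $\Xx$, let each behave like its image, and make this box the new $\Xx_0$.

Put $*=(1,\ldots,1)\notin\Xx$, and start the linear system in $\{*\}\times\Xx_0$.
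Label $(x_1,x_2)$ by $\Ll(x_2)$ if it is initial, or if $x_1\in\Xx$ and $x_2$ is a successor of $x_1$ in $\Sys$.
Label it by $\bot$ otherwise.
The runs without $\bot$ correspond exactly to those of $\Sys$.
So the certified controller and its certificate carry over along the projection to $x_2$.

Conversely, by (O2), a correct controller for the linear system gives a correct controller for $\Sys$ that may also read the previous state.
At the last position of a word $\alpha_j$, the previous state is determined by the current one, as the word has at least three letters.
Composing updates as in the proof of Theorem~\ref{thm:lower} therefore still gives a winning controller of the same order for the game.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We showed that finite memory and $p\lceil\ell/2\rceil-(\ell\bmod2)$ real counters suffice whenever a definable controller has a definable closure certificate of width $p$ for a specification of index $\ell$, and that no smaller order suffices in general.
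A search over counter certificates therefore loses no system that such closure certificates can handle.
A search over finite-memory controllers does lose some whenever this number is positive.
We have not determined the exact order for disturbance-free systems when $\ell$ is odd and $p>1$.
We also have not shown that the controller in Theorem~\ref{thm:ramsey} can be chosen semialgebraic.

\begin{thebibliography}{99}
\bibitem{agr} Abate, A., Giacobbe, M., Roy, D.: Stochastic omega-regular verification and control with supermartingales. In: CAV (2024)
\bibitem{dah} de Alfaro, L., Henzinger, T.A.: Concurrent omega-regular games. In: LICS (2000)
\bibitem{bg} Blass, A., Gurevich, Y.: Program termination and well partial orderings. ACM Trans. Comput. Log. \textbf{9}(3) (2008)
\bibitem{bose} Bose, S., Ibsen-Jensen, R., Purser, D., Totzke, P., Vandenhove, P.: The power of counting steps in quantitative games. arXiv:2406.17482 (2024)
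\bibitem{bbc} Bouyer, P., Brihaye, T., Chevalier, F.: O-minimal hybrid reachability games. Log. Methods Comput. Sci. \textbf{6}(1) (2010)
\bibitem{cm} Carton, O., Maceiras, R.: Computing the Rabin index of a parity automaton. RAIRO Theor. Inform. Appl. \textbf{33}(6) (1999)
\bibitem{reachgames} Chatterjee, K., Goharshady, E.K., Karrabi, M., Seeliger, M., \v{Z}ikeli\'c, D.: Automated approach for solving infinite-state polynomial reachability games. arXiv:2605.10169 (2026)
\bibitem{clr} Comte, G., Lion, J.M., Rolin, J.P.: Nature log-analytique du volume des sous-analytiques. Illinois J. Math. \textbf{44}(4) (2000)
\bibitem{csz} Cook, B., See, A., Zuleger, F.: Ramsey vs. lexicographic termination proving. In: TACAS (2013)
\bibitem{vddconv} van den Dries, L.: $T$-convexity and tame extensions II. J. Symb. Log. \textbf{62}(1) (1997)
\bibitem{vdd} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
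\bibitem{vddm} van den Dries, L., Miller, C.: On the real exponential field with restricted analytic functions. Israel J. Math. \textbf{85} (1994)
\bibitem{dm} Dimitrova, R., Majumdar, R.: Deductive control synthesis for alternating-time logics. In: EMSOFT (2014)
\bibitem{ej} Emerson, E.A., Jutla, C.S.: Tree automata, mu-calculus and determinacy. In: FOCS (1991)
\bibitem{ffss} Figueira, D., Figueira, S., Schmitz, S., Schnoebelen, P.: Ackermannian and primitive-recursive bounds with Dickson's lemma. In: LICS (2011)
\bibitem{jurdzinski} Jurdzi\'nski, M.: Small progress measures for solving parity games. In: STACS (2000)
\bibitem{klarlund} Klarlund, N.: Progress measures, immediate determinacy, and a subset construction for tree automata. Ann. Pure Appl. Log. \textbf{69} (1994)
\bibitem{ms} Marker, D., Steinhorn, C.: Definable types in o-minimal theories. J. Symb. Log. \textbf{59}(1) (1994)
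\bibitem{ccc} Murali, V., Oumer, M.A., Zamani, M.: Control closure certificates. arXiv:2508.03947 (2025)
\bibitem{cc} Murali, V., Trivedi, A., Zamani, M.: Closure certificates. In: HSCC (2024)
\bibitem{nw} Niwi\'nski, D., Walukiewicz, I.: Relating hierarchies of word and tree automata. In: STACS (1998)
\bibitem{vector} Oumer, M.A., Murali, V., Zamani, M.: Vector certificates for $\omega$-regular specifications. arXiv:2603.00379 (2026)
\bibitem{pr} Podelski, A., Rybalchenko, A.: Transition invariants. In: LICS (2004)
\bibitem{rackoff} Rackoff, C.: The covering and boundedness problems for vector addition systems. Theor. Comput. Sci. \textbf{6}(2) (1978)
\bibitem{wagner} Wagner, K.: On $\omega$-regular sets. Inf. Control \textbf{43}(2) (1979)
\bibitem{zielonka} Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theor. Comput. Sci. \textbf{200} (1998)
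\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:flower}}
\label{ap:flower}
\begin{proof}
We relabel the live states recursively, starting with their transition graph and the base value $0$.
Given a graph and a base value $r$, states on no cycle receive the label $r$.
Consider a strongly connected component $S$ that contains a cycle, and let $e_S$ be its least priority.
Let $r_S\in\{r,r+1\}$ have the parity of $e_S$.
Give the label $r_S$ to the states of $S$ with priority $e_S$, and recurse on the rest of $S$ with base value $r_S$.

A closed walk passes through a state of priority $e_S$ in the deepest component $S$ that contains it, and all labels in $S$ are at least $r_S$.
So its least label and its least priority have the same parity.
Using the labels as priorities on live states therefore preserves the language.
By the definition of $\ell$, some label is at least $\ell$.

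Labels grow by at most one at each depth.
Hence there are nested components $S_1\supset\cdots\supset S_\ell$ with $r_{S_j}=j$.
Their least priorities increase strictly, the first is odd, and the last is at most $\ell$.
So $e_{S_j}=j$.
Choose $q\in S_\ell$, and let $\alpha_j$ label a closed walk at $q$ inside $S_j$ through a state of priority $j$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:ramsey}}
\label{ap:ramsey}
We use the following consequence of the theorem of Comte, Lion, and Rolin~\cite{clr}: for a semialgebraic family of bounded subsets of $\R^n$, the volume is an $\Ranexp$-definable function of the parameters.

\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:project}, applied in $\Ranexp$, it suffices to construct a measure after enlarging the memory.
Fix an odd $e\le\ell$ and a piece $P$, and define $F(z)$ and visits as in the proof of Theorem~\ref{thm:upper}.
Let $\mathbf 1$ be the all-ones vector, and consider the downward closed set
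\[
A(z)=\{a\in\R^p\mid a\le\Vv_e(y)+\mathbf 1\text{ for some } y\in F(z)\}.
\]
By~\eqref{eq:future}, $A(z')\subseteq A(z)$ whenever $z\to z'$ and $\pi(z)\ge e$.
At a visit, write $\nu=\Vv_e(z)$.
Then $z\in F(z)$, together with~\eqref{eq:future} and~\eqref{eq:disj}, gives
\begin{equation}
\label{eq:cube}
\nu+\mathbf 1\in A(z),\qquad\text{and no point of $A(z')$ exceeds $\nu$ in every coordinate.}
\end{equation}

The slot for $(e,P)$ is emptied as before and otherwise changes only at visits.
It now holds thresholds $B_1\ge\cdots\ge B_p\ge0$.
A visit to an empty slot sets all of them to $\max_i\nu_i$.
The \emph{degree} of any other visit is the largest $j\in\{1,\ldots,p\}$ such that at least $j$ coordinates of $\nu$ exceed $B_j$, or $0$ if there is none.
A visit of degree $j$ replaces $B_r$ by $\max(B_r,\max_i\nu_i)$ for $1\le r\le j$, which keeps the thresholds ordered.

We add to the invariant that, when the slot is filled, no $y\in F(z)$ has all coordinates of $\Vv_e(y)$ above $B_p$.
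This holds after the slot is filled, by~\eqref{eq:future} and~\eqref{eq:disj}.
It forces every later degree to be below $p$.
So $B_p$ does not change, and the condition is preserved by~\eqref{eq:future}.

For $0\le j<p$ and $S\subseteq\{1,\ldots,p\}$ with $|S|=j$, let $A_S(z)$ be the set of points of $A(z)$ whose coordinates in $S$ equal $B_j+1$ and whose other coordinates lie in $[0,B_{j+1}+1]$.
We view it as a subset of $\R^{p-j}$ by deleting the coordinates in $S$, and put
\[
r_j=\sum_{|S|=j}\operatorname{vol}_{p-j}A_S(z).
\]
The \emph{value} of the slot is $(r_{p-1},\ldots,r_0)$, which is definable in $\Ranexp$.
At a step with $\pi(z)\ge e$ that is not a visit, no $r_j$ increases.

Consider a visit of degree $j$.
The thresholds $B_{j+1},\ldots,B_p$ are kept, so $r_{p-1},\ldots,r_{j+1}$ do not increase.
The sets $A_S$ with $|S|=j$ do not grow either, since $A$ shrinks and is downward closed, and $B_j$ does not decrease if $j\ge1$.
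At most $j$ coordinates of $\nu$ exceed $B_{j+1}$.
Hence there is a set $S$ of size $j$ with $\nu_i>B_j$ for $i\in S$ and $\nu_i\le B_{j+1}$ for $i\notin S$.
By~\eqref{eq:cube}, the unit cube $\prod_{i\notin S}(\nu_i,\nu_i+1]$ lies in $A_S$ before the step.
After the step it is disjoint from $A_S$, because the new threshold satisfies $B_j+1>\nu_i$ for $i\in S$.
So $r_j$ falls by at least $1$, and the value of the slot decreases with respect to $\prec$.

Let $\rho_e$ consist of the number of empty slots $(e,P)$, followed by the sum of the values of the filled ones.
At a step of priority above $e$, no entry of $\rho_e$ increases.
At a step of priority $e$, either an empty slot is filled, or one value decreases with respect to $\prec$ while the others do not increase in any coordinate.
Hence~\eqref{eq:measure} holds.
\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}
\label{ap:gap}
The last part of the argument is a version of the fact that taking standard parts does not raise dimension~\cite{vddconv}.

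\begin{proof}
Let $\mathfrak u$ be the family of definable subsets of $Y_i$ that contain a gap.
Its members have nonempty interior.
We first show that it is an ultrafilter.
At a free level this is immediate from o-minimality.

At a timed level, (O1) implies that a summable definable function is eventually below every positive definable function that is not summable.
Given two gaps, the maximum of their lower functions is summable.
The minimum of their upper functions eventually equals one of them, so it is not summable.
Hence the intersection of two gaps contains a gap.
Now let $S\subseteq\R^2$ be definable.
By cell decomposition there are, for large $t$, continuous definable functions $t^{-2}=f_0<\cdots<f_r=t^{-1}$ such that each open band between consecutive ones lies in $S$ or misses $S$.
For some $j$, the function $f_j$ is summable and $f_{j+1}$ is not.
The band between them contains a gap with $g=2f_j$ and $h=f_{j+1}/2$.
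So $S$ or its complement belongs to $\mathfrak u$.

For an open box $O\subseteq\R^n$, let $\Gamma[O]=\{y\mid(a,y)\in\Gamma\text{ for some }a\in O\}$, and put
\[
\Gamma'=\{a\in\R^n\mid\Gamma[O]\in\mathfrak u\text{ for every open box } O\ni a\}.
\]
This set is definable by (O4).
A compact set $J$ that misses $\Gamma'$ is covered by finitely many boxes $O$ with $\Gamma[O]\notin\mathfrak u$.
The complements of these sets $\Gamma[O]$ contain a common gap $G$, and then $(J\times G)\cap\Gamma=\emptyset$.

It remains to show that $\Gamma'$ has empty interior.
Suppose that it contains a nonempty bounded open box $O_0$.
Let $Y'$ be the set of $y$ for which the section $\Gamma^y=\{a\mid(a,y)\in\Gamma\}$ has empty interior.
By (O3) the complement of $Y'$ has empty interior, so $Y'\in\mathfrak u$.
Given $\varepsilon>0$, cover $O_0$ by finitely many open boxes $O$ of diameter below $\varepsilon$, each meeting $O_0$.
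The corresponding sets $\Gamma[O]$ belong to $\mathfrak u$, so they have a common point $y\in Y'$.
For this $y$, every point of $O_0$ is within distance $\varepsilon$ of $\Gamma^y$.
By (O2), we can choose $y(\varepsilon)\in Y'$ with this last property definably in $\varepsilon$.
The set
\[
Z=\{(a,\varepsilon)\mid\varepsilon>0,\ a\in\Gamma^{y(\varepsilon)}\}
\]
has dimension at most $n$.
But $\overline Z\setminus Z$ contains $O_0\times\{0\}$, which has dimension $n$.
This contradicts (O3).
\qed
\end{proof}

\end{document}
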